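# The Best Constant in the Mutual Information Bound, via Transportation-cost Inequalities on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transportation-cost inequality for the data distribution bounds the generalisation error of every algorithm, under every Lipschitz loss, by $\sqrt{2cI(S;H)/n}$. We ask for the best constant $c$ in this conclusion. It is governed by transportation-cost inequalities that hold only on average over the output of the algorithm. On any Polish space it is finite exactly when the data have a second moment, and as $n$ grows it converges to the largest variance of a $1$-Lipschitz function. Our main result determines its worst-case value over log-concave data, up to universal factors, for every covariance matrix and every sample size. For isotropic data in dimension $d$ the value is $\log(e+d/\log(en))$, although the classical transportation constant may be infinite. The proof rests on a sharp averaged form of Talagrand's inequality that holds for all log-concave measures.

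## I. Introduction

The expected generalisation error of a learning algorithm is controlled by the mutual information between its input and its output, provided that the loss is sub-Gaussian [2], [3]. Esposito and Gastpar [1] showed that this bound and the Bobkov–Götze theorem [4] come from the same duality argument. In particular, if the data distribution $\mu$ satisfies the inequality $T_1(c)$, then the bound holds with constant $c$ for all $1$-Lipschitz losses.

The two statements do not quantify over the same objects. A transportation-cost inequality compares $\mu$ with every measure. An algorithm only produces conditional laws that average back to $\mu$, and each of them is an average of empirical measures of $n$ points. We ask how much these constraints are worth: *what is the best constant in the generalisation bound itself?*

For log-concave data with covariance eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, we show that the worst-case answer is of order
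$$\max_k\ \sigma_k^2\log\Big(e+\frac{k}{\log(en)}\Big).$$

The closest generalisation bound is that of Lugosi and Neu [6, Cor. 4], who replace sub-Gaussianity by a square-integrable envelope of the loss. It gives a constant of order $\sum_k\sigma_k^2$. Bounds in terms of averaged Wasserstein distances appear in [7]. For isotropic data, the recently proved Kannan–Lovász–Simonovits (KLS) conjecture [9], [10] lowers the constant from $d$ to $\sqrt d$ (Remark 1).

Logarithmic losses in $d$ are familiar from comparisons between norms of log-concave and Gaussian vectors [12], [13], which correspond to linear losses and a single sample. They also occur in the contraction-on-average theorem of Mikulincer and Shenfeld [14]. We are not aware of earlier work that determines the constant for Lipschitz losses, or its dependence on $n$. The techniques that we borrow are credited where they are used.

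## II. Background and definitions

We write $\mu(f)$ for $\int f\,d\mu$, $D$ for the Kullback–Leibler divergence, $I$ for mutual information and $\mathrm{Ent}$ for Shannon entropy. Logarithms are natural. The letter $C$ denotes a universal constant, and $\asymp$ denotes equality up to universal factors. We often use the Donsker–Varadhan inequality $\nu(g)\le D(\nu\|\mu)+\log\mu(e^g)$.

### A. Optimal Transport Theory

Let $(\mathcal Z,\rho)$ be a Polish metric space, with Wasserstein distances $W_p$. All data distributions have a finite first moment. By Kantorovich–Rubinstein duality, $W_1(\nu,\mu)$ is the supremum of $\nu(f)-\mu(f)$ over $1$-Lipschitz $f$.

The measure $\mu$ satisfies $T_1(c)$ if $W_1(\nu,\mu)\le\sqrt{2cD(\nu\|\mu)}$ for all $\nu$. This holds for some $c$ if and only if $\mu$ has sub-Gaussian tails [5].

We use two facts about a weakly continuous curve of probability measures on $\mathbb R^d$ that solves the continuity equation $\partial_s\nu_s+\operatorname{div}(w_s\nu_s)=0$ [19, Prop. 8.1.8, Thm. 8.3.1]. If the fields $w_s$ are uniformly bounded and Lipschitz, then $\nu_s$ is the image of $\nu_0$ under their flow. In general, the $W_2$-distance between the endpoints is at most $\int\|w_s\|_{L^2(\nu_s)}ds$.

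### B. Learning Theory

Let $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. An algorithm is a Markov kernel from $S$ to a hypothesis $H$ in a standard Borel space. A measurable loss $\ell(h,z)$ is called *Lipschitz* if it is $1$-Lipschitz in $z$ for each $h$. Put $f_h=\ell(h,\cdot)-\mu(\ell(h,\cdot))$ and
$$\text{gen-err}=\mathbb E\Big[\frac1n\sum_{i=1}^nf_H(Z_i)\Big].$$

**Definition 1.** The constant $c_n(\mu)$ is the least $c\in[0,\infty]$ such that
$$\text{gen-err}\le\sqrt{\frac{2c\,I(S;H)}{n}}$$
for every hypothesis space, every Lipschitz loss and every algorithm with $I(S;H)<\infty$.

Replacing $\ell$ by $-\ell$ gives the same bound on the absolute value. If $J$ is uniform on $\{1,\dots,n\}$ and independent of $(S,H)$, then $Z_J\sim\mu$ and, as in [8],
$$\text{gen-err}=\mathbb Ef_H(Z_J),\qquad I(Z_J;H)\le\frac1n\sum_iI(Z_i;H)\le\frac{I(S;H)}n.\tag{1}$$

### C. Log-concave Measures

A log-concave measure is here a probability measure on Euclidean $\mathbb R^d$ with a log-concave density. Its covariance $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$. We rely on the following results, the first two of which are from 2026.

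**(F1) The KLS theorem** ([9, Thm. 1.1], building on a criterion of Song and Zhang; see also [10]). There is a universal $K$ such that $\operatorname{Var}_\mu f\le K\sigma_1^2\,\mu(|\nabla f|^2)$ for all log-concave $\mu$ and locally Lipschitz $f$.

**(F2) Third moments** ([11], [12], after Chen and Klartag; see [9, Eq. (11)]). If $X$ is log-concave and isotropic, that is, centred with identity covariance, then $\sum_{i,j}(\mathbb EX_iX_jX_k)^2\le8$ for each $k$.

**(F3) Strong log-concavity** [20]. If $\mu$ has density $e^{-t|z|^2/2}$ times a log-concave function, with $t>0$, then $\operatorname{Cov}(\mu)\preceq t^{-1}\mathrm{Id}$ and $\mu$ satisfies $T_1(1/t)$.

**(F4) Stochastic localisation** (due to Eldan; see [21]). For compactly supported $\mu$, let $\mu_{t,y}$ be the probability measure proportional to $e^{\langle y,z\rangle-t|z|^2/2}\mu(dz)$. Denote its mean by $m(t,y)$ and its covariance by $A(t,y)=\nabla_ym(t,y)$. Let $Z\sim\mu$, let $B_t$ be an independent Brownian motion, and put $A_t=A(t,tZ+B_t)$. Then
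$$dA_t=\sum_kM_{\cdot\cdot k}\,d\tilde B^k_t-A_t^2\,dt,$$
where $\tilde B$ is a Brownian motion and $M$ is the centred third moment tensor of $\mu_{t,tZ+B_t}$.

If $\sigma_1\le1$, then (F1) has the following standard consequence for centred $1$-Lipschitz $f$:
$$\log\mu(e^{\theta f})\le K\theta^2\qquad(0\le\theta\le K^{-1/2}).\tag{2}$$
Indeed, for bounded $f$, applying (F1) to $e^{\theta f/2}$ gives $(1-K\theta^2/4)\,\mu(e^{\theta f})\le\mu(e^{\theta f/2})^2$. Iterating this gives (2), and truncation removes the boundedness assumption.

## III. Main Result

From now on $L=\log(en)$ and
$$\Gamma_n(\Sigma)=\max_{1\le k\le d}\sigma_k^2\log\Big(e+\frac kL\Big).$$

**Theorem 1.** *For all $n,d\ge1$ and every positive definite $d\times d$ matrix $\Sigma$,*
$$\frac1{16}\,\Gamma_n(\Sigma)\ \le\ \sup_\mu c_n(\mu)\ \le\ C\,\Gamma_n(\Sigma),$$
*where the supremum is over log-concave measures with covariance $\Sigma$.*

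*Proof.* We combine three results proved in Sections IV and V. The lower bound is Proposition 2.

Both $c_n$ and $\Gamma_n$ scale quadratically under dilations, so for the upper bound we may assume $\Gamma_n(\Sigma)=1$. Then $\sigma_1\le1$ and, for $a\ge2$,
$$\sum_k\sigma_k^2e^{-a/\sigma_k^2}\le\sum_{k\ge1}\Big(e+\frac kL\Big)^{-a}\le L\int_0^\infty(e+x)^{-a}dx\le Le^{1-a}.$$
Theorem 3 therefore gives, for every $V$ jointly distributed with $Z\sim\mu$,
$$\mathbb E\,W_2^2(P_{Z|V},\mu)\le2000\,a\,\big(I(Z;V)+Le^{-a}\big)\qquad(a\ge2).\tag{3}$$
Proposition 1 turns (3) into $c_n(\mu)\le C$. ∎

Taking $\Sigma=\mathrm{Id}$ gives the following.

**Corollary 1.** *For isotropic log-concave data in $\mathbb R^d$, every algorithm and every Lipschitz loss satisfy*
$$|\text{gen-err}|\le C\sqrt{\log\Big(e+\frac d{\log(en)}\Big)\frac{I(S;H)}n}.$$
*The logarithmic factor has the optimal order for every pair $(n,d)$.*

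Thus the worst-case constant is of order $\log d$ for all $n\le e^{\sqrt d}$. It is bounded only when $n$ is exponential in $d$.

**Remark 1.** Put $r=I(S;H)/n$. In the isotropic case, (1), (2) and Donsker–Varadhan give $\text{gen-err}\le C(\sqrt r+r)$. Together with the trivial bound $\sqrt{2d}$, this yields only $c_n\le C\sqrt d$.

**Remark 2.** Fix $n$ and an infinite non-increasing sequence $(\sigma_k)$. By Theorem 1, the worst-case constant stays bounded as $d\to\infty$ if and only if $\sigma_k^2=O(1/\log k)$. The envelope bound of [6] requires $\sum_k\sigma_k^2<\infty$.

**Remark 3.** An input as strong as (F1) is unavoidable. Letting $n\to\infty$ in Theorem 1 and using Theorem 2(i) bounds the variance of every $1$-Lipschitz function by $C\sigma_1^2$. By a theorem of E. Milman [23], this is equivalent to (F1).

## IV. Generalisation Error Bounds

### A. Arbitrary metric spaces

Let $v(\mu)$ be the supremum of $\operatorname{Var}_\mu f$ over $1$-Lipschitz $f$. This is the spread constant of [22].

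**Theorem 2.** *Let $\mu$ be a probability measure on $(\mathcal Z,\rho)$ with a finite first moment.*

*(i) We have $v(\mu)\le c_n(\mu)\le c_1(\mu)$. Moreover, $c_1(\mu)$ is the least $c$ such that*
$$\mathbb E\,W_1(P_{Z|H},\mu)\le\sqrt{2c\,I(Z;H)}\tag{4}$$
*for all $H$ jointly distributed with $Z\sim\mu$.*

*(ii) On measures with a finite second moment, $\sqrt{c_n}$ is $1$-Lipschitz with respect to $W_2$.*

*(iii) The constant $c_n(\mu)$ is finite if and only if $\mu$ has a finite second moment. In that case $c_n(\mu)\to v(\mu)$ as $n\to\infty$.*

*Proof.* (i) If (4) holds, then (1) gives $c_n\le c$ for every $n$. Conversely, the Kantorovich–Rubinstein supremum can be restricted to a fixed countable family of functions. Let $\ell(h,\cdot)$ be the first member that is $\varepsilon$-optimal for $(P_{Z|H=h},\mu)$. Letting $\varepsilon\to0$ gives (4) with $c=c_1$.

For the lower bound, let $f$ be bounded, centred and $1$-Lipschitz, and put $\bar f=\frac1n\sum_if(Z_i)$. Output $H=\pm1$ with probabilities $(1\pm\varepsilon\bar f)/2$, and take $\ell(h,z)=hf(z)$. Then
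$$\text{gen-err}=\frac{\varepsilon\operatorname{Var}_\mu f}n,\qquad I(S;H)=\frac{\varepsilon^2\operatorname{Var}_\mu f}{2n}+O(\varepsilon^4).$$
Hence $c_n\ge\operatorname{Var}_\mu f$. Truncation extends this to unbounded $f$.

(ii) Generate $Z_i'\sim\nu$ from $Z_i$ through a $W_2$-optimal coupling, with fresh randomness for each $i$. Then $H$ is also the output of an algorithm on $S'=(Z_i')$, and $I(S';H)\le I(S;H)$. The two generalisation errors differ by
$$\frac1n\sum_i\mathbb E\Big[(P_{H|Z_i}-P_H)\big(\ell(\cdot,Z_i)-\ell(\cdot,Z_i')\big)\Big].$$
By Pinsker's inequality, the $i$-th term is at most $\mathbb E\big[\rho(Z_i,Z_i')\sqrt{2D(P_{H|Z_i}\|P_H)}\big]$. This is the envelope idea of [6], applied to a difference of losses. By Cauchy–Schwarz and (1), the average is at most $W_2(\mu,\nu)\sqrt{2I(S;H)/n}$. Hence $\sqrt{c_n(\mu)}\le\sqrt{c_n(\nu)}+W_2(\mu,\nu)$.

(iii) A second moment is necessary by (i), applied to $\rho(\cdot,z_0)$. It is sufficient by (ii), since $c_n$ vanishes at a Dirac mass.

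The function $\sqrt v$ is also $1$-Lipschitz for $W_2$. It therefore suffices to prove convergence for a measure whose support has $N\ge2$ points, $N$ finite, and diameter $R$. Put $r=I(S;H)/n$ and $v=v(\mu)$.

The expected $\ell^1$-distance between $\mu$ and the empirical measure is at most $\sqrt{N/n}$. So $\text{gen-err}\le R\sqrt{N/n}$, which is at most $\sqrt{2vr}$ when $2vr\ge R^2N/n$.

Otherwise, use $\log\mu(e^{\theta f_h})\le v\theta^2e^{R\theta}/2$ with $\theta=\sqrt{2r/v}\le R\sqrt{N/n}/v$. Donsker–Varadhan and (1) give $\text{gen-err}\le e^{R\theta}\sqrt{2vr}$. Thus $c_n\le v\exp(2R^2\sqrt{N/n}/v)$, which tends to $v$. ∎

**Example 1.** On the real line, (i) and comparison with the Dirac mass at the mean give $c_n(\mu)=\operatorname{Var}(Z)$ for every $n$. The generalisation bound therefore does not lead back to $T_1$. It leads back only to the averaged inequality (4).

### B. The upper bound

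In this subsection $\mu$ is log-concave, has $\sigma_1\le1$ and satisfies (3). We must remove the additive term in (3), which is of order $\log n$. The argument uses the fact that a message carrying much less than $\log n$ nats about a random training point is nearly independent of the output of the algorithm.

The first lemma produces such a message. It conditions on replicas, as in correlation rounding [24].

**Lemma 1.** *Let $a\ge2$, $s=2000a$ and $\delta>0$. Let $U$ be finite-valued and jointly distributed with $Z\sim\mu$, and let $Y=Z+\sqrt s\,G$ with $G$ an independent standard Gaussian vector. Suppose that $I(Z;U|Y)\le\delta$. Then there is a channel from $Z$ to a finite-valued $V$ such that, under the Markov chain $U-Z-V$,*
$$I(Z;V)\le3Le^{-a},\qquad I(Z;U|V)\le3\delta.$$

*Proof.* Put $\tau=Le^{-a}$. Let $V_j$ consist of $j$ conditionally independent draws from $P_{U|Z}$, and put $I_j=I(Z;V_j)$, so that $I_0=0$.

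The divergence between Gaussians with covariance $s\,\mathrm{Id}$ and means $z,z'$ is $|z-z'|^2/(2s)$. Joint convexity of $D$ and (3) therefore give
$$I(Y;V_j)\le\frac1{2s}\,\mathbb EW_2^2(P_{Z|V_j},\mu)\le\frac{I_j+\tau}2.$$
By subadditivity of entropy,
$$I(Z;V_j|Y)=\mathrm{Ent}(V_j|Y)-j\,\mathrm{Ent}(U|Z)\le j\,I(Z;U|Y)\le j\delta.$$
The left-hand sides of these two displays add up to $I_j$. Hence $I_j\le2j\delta+\tau$.

The increments $I_{j+1}-I_j=I(Z;U|V_j)=\mathrm{Ent}(U|V_j)-\mathrm{Ent}(U|Z)$ are non-increasing in $j$. So
$$I(Z;U|V_j)\le\frac{I_{j+1}}{j+1}\le2\delta+\frac\tau{j+1}.$$
Take $V=V_j$ with $j=\lfloor\tau/\delta\rfloor$. ∎

We need to restrict an algorithm to events. A *selection* consists of:

- a sample $S\sim\mu^{\otimes n}$ and a finite-valued $H$, with centred $1$-Lipschitz functions $f_h$;
- a uniform index $J$ independent of $(S,H)$, for which we write $Z=Z_J$;
- an arbitrary event $E$ on the same probability space, which may depend on $J$.

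Put $U_E=H$ on $E$ and $U_E=*$ off $E$, where $*$ is a new symbol and $f_*=0$.

If $E'\subseteq E$, then $U_{E'}$ is a function of $(U_E,\mathbf 1_{E'})$, and $\mathrm{Ent}(\mathbf 1_{E'}|U_E)\le\mathbb P(E)$. So for any $V$, including a constant one,
$$I(Z;U_{E'}|V)\le I(Z;U_E|V)+\mathbb P(E).\tag{5}$$

The next lemma is a second-moment form of soft covering [25]. It is where the sample size enters.

**Lemma 2.** *In a selection, let a finite-valued $V$ be generated from $Z$ with fresh randomness. There is an event $B$ with $\mathbb P(B)\le I(Z;V)/L$ such that every event $E'$ disjoint from $B$ satisfies*
$$I(V;U_{E'})\le4\sqrt{\mathbb P(E')}.$$

*Proof.* Let $p(z,x)=P_{V|Z=z}(x)/P_V(x)$ and $B=\{p(Z,V)>e^2n\}$. We have $I(Z;V)=(\mu\otimes P_V)(p\log p-p+1)$. The integrand is non-negative, and it is at least $Lp$ where $p>e^2n$. This gives the bound on $\mathbb P(B)$.

Let $\beta=\mathbb P(E')>0$ and $\bar p=p\,\mathbf 1_{\{p\le e^2n\}}$. Since $E'\subseteq B^c$ and $J$ is independent of $(S,H)$,
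$$q(x,h):=\frac{\mathbb P(V=x,H=h,E')}{P_V(x)P_H(h)}\le\mathbb E\Big[\frac1n\sum_i\bar p(Z_i,x)\,\Big|\,H=h\Big].$$
For fixed $x$, the variables $\bar p(Z_i,x)$ are independent, with mean at most $1$ and second moment at most $e^2n$. By Jensen's inequality, $(P_V\otimes P_H)(q^2)\le1+e^2\le9$.

The law $P_{VH|E'}$ has density $q/\beta$ with respect to $P_V\otimes P_H$. Jensen's inequality then gives
$$D(P_{VH|E'}\|P_V\otimes P_{H|E'})\le D(P_{VH|E'}\|P_V\otimes P_H)\le\log(9/\beta^2).$$
The symbols other than $*$ contribute $\beta$ times the left-hand side to $I(V;U_{E'})$. The symbol $*$ contributes at most $(1-\beta)\log\frac1{1-\beta}\le\beta$. The total is at most $2\beta\log(5/\beta)\le4\sqrt\beta$. ∎

**Proposition 1.** *If $\mu$ is log-concave, $\sigma_1\le1$ and (3) holds, then $c_n(\mu)\le C$.*

*Proof.* For a selection, write
$$U=U_E,\qquad\beta=\mathbb P(E),\qquad r=I(Z;U),\qquad g=\mathbb Ef_U(Z).$$
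Let $Q$ be the least constant such that every selection satisfies
$$g\le Q\,\beta^{1/4}\sqrt r.\tag{6}$$
We will bound $Q$ in terms of itself. If $\beta r=0$ then $g=0$, so assume $\beta r>0$. Set $a=\log(768/\beta)$ and $s=2000a$. Let $Y_i=Z_i+\sqrt s\,G_i$, with fresh independent standard Gaussian vectors $G_i$, and put $Y=Y_J$.

*Case 1: $r\le40\sqrt\beta$.* Apply Donsker–Varadhan conditionally on $U$ and use (2). This gives $\theta g\le r+\beta K\theta^2$ for $0\le\theta\le K^{-1/2}$. With $\theta^2=r/(40K\sqrt\beta)$ we get
$$g\le7\sqrt K\,\beta^{1/4}\sqrt r.$$

Outside Case 1, the bound $|f_h(z)|\le\int|z-z'|\,\mu(dz')$ and Cauchy–Schwarz give $g\le\sqrt{2\beta\operatorname{tr}\Sigma}\le\sqrt{2\operatorname{tr}\Sigma}\,\beta^{1/4}\sqrt r$. In particular, $Q$ is finite.

*Case 2: $I(Z;U|Y)\ge r/24$.* Draw $Z_i'$ from the conditional law of $Z_i$ given $Y_i$, with fresh randomness for each $i$. This is one step of the proximal sampler [26]. The sample $S'=(Z_i')$ has law $\mu^{\otimes n}$, and $J$ is independent of $(S',H)$. So $S'$ forms a selection with the same $H$, $J$ and $E$.

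For $Z'=Z_J'$, the chain $U-Z-Y-Z'$ is Markov. Hence
$$I(Z';U)\le I(Y;U)=r-I(Z;U|Y)\le\tfrac{23}{24}\,r.$$
Given $(Y,U)$, the law of $Z'$ is $P_{Z|Y}$, which satisfies $T_1(s)$ by (F3). Therefore
$$g-\mathbb Ef_U(Z')\le\mathbb E\Big[\mathbf 1_E\sqrt{2sD(P_{Z|Y,U}\|P_{Z|Y})}\Big]\le\sqrt{2s\beta r}.$$
We have $2s\sqrt\beta=4000\sqrt\beta\log(768/\beta)\le4000\log768\le164^2$. Applying (6) to the new selection gives
$$g\le\big(164+Q\sqrt{23/24}\big)\beta^{1/4}\sqrt r.$$

*Case 3: $r>40\sqrt\beta$ and $I(Z;U|Y)<r/24$.* Generate $V$ from $Z$ with fresh randomness, using the channel of Lemma 1 with $\delta=r/24$. Let $B$ be given by Lemma 2. Split $E$ into $E_1=E\setminus B$ and $E_2=E\cap B$.

The second part has small probability. Using also (5),
$$\mathbb P(E_2)\le3e^{-a}=\beta/256,\qquad I(Z;U_{E_2})\le r+\beta\le2r.$$
The first part carries little information. By (5) and the two lemmas,
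$$I(Z;U_{E_1})\le I(Z;U_{E_1}|V)+I(V;U_{E_1})\le\frac r8+\beta+4\sqrt\beta\le\frac r4.$$
Since $f_U=f_{U_{E_1}}+f_{U_{E_2}}$, applying (6) to both parts gives
$$g\le Q\Big(\frac12+\frac{\sqrt2}4\Big)\beta^{1/4}\sqrt r\le Q\sqrt{23/24}\;\beta^{1/4}\sqrt r.$$

The three cases cover all selections, so $Q\le\max\{7\sqrt K,\,164+Q\sqrt{23/24}\}$. Since $Q$ is finite, $Q\le\max\{7\sqrt K,8000\}$. Taking $E$ to be the whole space and using (1), we obtain $\text{gen-err}\le Q\sqrt{I(S;H)/n}$ for finite-valued $H$.

Finally, the $1$-Lipschitz functions vanishing at $0$ form a compact set for the norm $\sup_z|f(z)|/(1+|z|^2)$. For general $H$, round $\ell(H,\cdot)-\ell(H,0)$ to a finite $\varepsilon$-net of this set. This does not increase the information, and it changes gen-err by at most $2\varepsilon(1+\mathbb E|Z|^2)$. Hence $c_n(\mu)\le Q^2/2$. ∎

### C. The lower bound

Let $X_1,\dots,X_d$ be independent exponential variables of mean one. Let $\mu_\Sigma$ be the law of $(\sigma_1X_1,\dots,\sigma_dX_d)$ in an eigenbasis of $\Sigma$. It is log-concave with covariance $\Sigma$, and it satisfies no $T_1$ inequality.

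**Proposition 2.** *We have $c_n(\mu_\Sigma)\ge\Gamma_n(\Sigma)/16$.*

*Proof.* Fix $k\le d$, and put $m=\lceil L\rceil$ and $b=\lfloor k/m\rfloor$. Since $m\le2L$, we have $e+k/L\le2b+5$. If $b<e^8$, then $\log(e+k/L)\le16$, and the bound $c_n\ge\sigma_1^2$ from Theorem 2(i) is enough.

Suppose $b\ge e^8$, and divide the first $mb$ coordinates into $m$ blocks of size $b$. For each training point $i$ and each block $l$, the algorithm records the coordinate $H(i,l)$ in that block at which $(Z_i)_j/\sigma_j$ is largest. Then $I(S;H)\le nm\log b$. Take
$$\ell(h,z)=\frac{\sigma_k}{\sqrt m}\,\max_{i\le n}\sum_{l=1}^m\frac{z_{h(i,l)}}{\sigma_{h(i,l)}}.$$
This is a maximum of linear forms of norm at most one, so it is a Lipschitz loss.

The maximum of $b$ independent exponentials has mean at least $\log b$. Hence the expected training loss is at least $\sigma_k\sqrt m\log b$.

For fixed $h$ and a fresh point, each of the $n$ sums has moment generating function $2^m$ at $1/2$. The mean of their maximum is thus at most $2\log(n2^m)\le4m$. Consequently
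$$\text{gen-err}\ge\sigma_k\sqrt m\,(\log b-4)\ge\tfrac12\sigma_k\sqrt m\log b.$$
By Definition 1, $c_n\ge\sigma_k^2(\log b)/8$. Since $2b+5\le b^2$, this is at least $\sigma_k^2\log(e+k/L)/16$. ∎

## V. Transportation-Cost Inequalities

It remains to prove the averaged form of Talagrand's inequality that led to (3). This section uses neither Section IV nor (F1). For $a>0$, put
$$\Delta(a)=\sum_k\sigma_k^2e^{-a/\sigma_k^2}.$$

We first show that an averaged inequality survives under a map with a few large singular values. The proof uses the Maurey–Pisier rotation [18]. For a symmetric matrix, the subscript $+$ denotes the positive part.

**Lemma 3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz and $C^1$, and let $G$ be a standard Gaussian vector jointly distributed with $H$. For $b\ge0$ put $R=(\nabla F^{\mathsf T}\nabla F-b\,\mathrm{Id})_+$, where $\nabla F$ is the Jacobian matrix. Then*
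$$\mathbb EW_2^2(P_{F(G)|H},P_{F(G)})\le\frac{\pi^2}4\big(2b\,I(G;H)+\mathbb E\operatorname{tr}R(G)\big).$$

*Proof.* Let $G'$ be a standard Gaussian vector independent of $(G,H)$, and set
$$G_\theta=G\cos\theta+G'\sin\theta,\qquad\dot G_\theta=-G\sin\theta+G'\cos\theta,\qquad u_\theta=\mathbb E[\dot G_\theta|G_\theta,H].$$
Unconditionally, $G_\theta$ and $\dot G_\theta$ are independent standard Gaussian vectors. The Gaussian inequality $T_1(1)$ gives
$$\mathbb E|u_\theta|^2\le2I(\dot G_\theta;G_\theta,H)=2I(\dot G_\theta;H|G_\theta)\le2I(G;H).$$
Conditional Jensen and independence give
$$\mathbb E\langle R(G_\theta)u_\theta,u_\theta\rangle\le\mathbb E\langle R(G_\theta)\dot G_\theta,\dot G_\theta\rangle=\mathbb E\operatorname{tr}R(G).$$
Since $\nabla F^{\mathsf T}\nabla F\preceq b\,\mathrm{Id}+R$, it follows that
$$\mathbb E|\nabla F(G_\theta)u_\theta|^2\le2bI(G;H)+\mathbb E\operatorname{tr}R(G).$$

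Given $H$, the laws of $F(G_\theta)$ for $0\le\theta\le\pi/2$ join $P_{F(G)|H}$ to $P_{F(G)}$. Differentiating against test functions shows that they solve the continuity equation with velocity $\mathbb E[\nabla F(G_\theta)u_\theta\,|\,F(G_\theta),H]$. Thus
$$W_2(P_{F(G)|H},P_{F(G)})\le\int_0^{\pi/2}\mathbb E\big[|\nabla F(G_\theta)u_\theta|^2\,\big|\,H\big]^{1/2}d\theta.$$
Squaring, applying Cauchy–Schwarz and averaging over $H$ gives the claim. ∎

To construct a suitable map we need to control the whole spectrum of $A_t$. We use a trace potential in the manner of Guan [16] and Klartag–Lehec [15], chosen here so that each $\sigma_k$ enters at its own scale.

**Lemma 4.** *Let $\mu$ be log-concave and compactly supported, let $\lambda_k(t)$ be the eigenvalues of $A_t$, and put $T=1/(146a)$. Then*
$$\mathbb E\int_0^T\sum_k\lambda_k(t)^2e^{-2a/\lambda_k(t)}\,dt\le2\Delta(a).$$

*Proof.* Let $\alpha=\alpha(t)=a/(1-73at)$. Then $\dot\alpha=73\alpha^2$ and $a\le\alpha\le2a$ on $[0,T]$. Put $\Phi(t,x)=xe^{-\alpha/x}$, which extends smoothly by zero to $x\le0$. Its derivatives in $x$ are
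$$\Phi'=\Big(1+\frac\alpha x\Big)e^{-\alpha/x},\qquad\Phi''=\frac{\alpha^2}{x^3}e^{-\alpha/x}.$$
In particular, $\Phi'$ is increasing and $x^2\Phi''\le\alpha\Phi'$.

Write $\Phi'[x,y]=(\Phi'(x)-\Phi'(y))/(x-y)$, with $\Phi'[x,x]=\Phi''(x)$. We apply Itô's formula to (F4), using the Daleckii–Krein formula [27] in an eigenbasis of $A_t$. The drift of $\operatorname{tr}\Phi(t,A_t)$ is
$$\sum_k\big(\partial_t\Phi(\lambda_k)-\lambda_k^2\Phi'(\lambda_k)\big)+\frac12\sum_{i,j,k}\Phi'[\lambda_i,\lambda_j]\,\lambda_i\lambda_j\lambda_k\,\tau_{ijk}^2.\tag{7}$$
Here $\tau_{ijk}=M_{ijk}/\sqrt{\lambda_i\lambda_j\lambda_k}$ is a symmetric tensor, and $\sum_{i,j}\tau_{ijk}^2\le8$ for each $k$ by (F2).

Cauchy's mean value theorem, applied to $\Phi'$ and $x\mapsto-1/x$, gives $xy\,\Phi'[x,y]=\zeta^2\Phi''(\zeta)$ for some $\zeta$ between $x$ and $y$. This is at most $\alpha\Phi'(\max\{x,y\})$. With the increasing function $w(x)=\alpha x\Phi'(x)$, we obtain
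$$\Phi'[\lambda_i,\lambda_j]\,\lambda_i\lambda_j\lambda_k\le w(\lambda_i)+w(\lambda_j)+w(\lambda_k).$$
So the last term of (7) is at most $12\sum_kw(\lambda_k)$. The whole drift is then at most
$$\sum_ke^{-\alpha/\lambda_k}\big(-61\alpha^2+11\alpha\lambda_k-\lambda_k^2\big)\le-\frac12\sum_k\lambda_k^2e^{-2a/\lambda_k},$$
where we used $11\alpha x\le x^2/2+61\alpha^2$ and $\alpha\le2a$.

The martingale part has bounded coefficients, because $\mu$ has compact support. Integrate over $[0,T]$, and use $\Phi\ge0$ and $\operatorname{tr}\Phi(0,\Sigma)=\Delta(a)$. ∎

The map in the next lemma is the heat-flow map of Kim and Milman [17]. Comparing all singular values of a flow with the ordered eigenvalues of $A_t$ is an idea from [15].

**Lemma 5.** *Let $Z\sim\mu$ be log-concave and compactly supported, let $G$ be an independent standard Gaussian vector, and let $N\ge1/a$. There is a Lipschitz diffeomorphism $F$ of $\mathbb R^d$ such that $F(G)$ has the law of $Z+G/\sqrt N$ and*
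$$\mathbb E\operatorname{tr}\big(\nabla F(G)^{\mathsf T}\nabla F(G)-400a\,\mathrm{Id}\big)_+\le15\Delta(a).$$

*Proof.* The laws of $sZ+G$ solve the continuity equation with velocity $\mathbb E[Z|sZ+G=x]=m(s^2,sx)$. For $0\le s\le\sqrt N$ this field is smooth, bounded and uniformly Lipschitz. Let $\psi_s$ be its flow, starting from the identity. Then $\psi_s(G)$ has the law of $sZ+G$. We take $F=\psi_{\sqrt N}/\sqrt N$.

Let $\lambda_1(t)\ge\dots\ge\lambda_d(t)$ now denote the eigenvalues of $A(t,\sqrt t\,\psi_{\sqrt t}(G))$. At each fixed $t$ they have the same law as those of $A_t$, so the conclusion of Lemma 4 holds for them. Also $\lambda_k(t)\le1/t$ by (F3).

The Jacobian satisfies $\partial_s\nabla\psi_s=sA(s^2,s\psi_s)\nabla\psi_s$. On the $j$-th exterior power, this equation has a symmetric generator with largest eigenvalue $s\sum_{k\le j}\lambda_k(s^2)$. By Grönwall's lemma, the singular values $\kappa_1\ge\dots\ge\kappa_d$ of $\nabla F(G)$ satisfy, for every $j$,
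$$\prod_{k\le j}\kappa_k^2\le\prod_{k\le j}\xi_k,\qquad\text{where }\ \xi_k=\frac1N\exp\int_0^N\lambda_k(t)\,dt.$$
The function $x\mapsto(e^x-400a)_+$ is convex and non-decreasing. Weak majorisation [27, Ch. II] therefore gives
$$\sum_k(\kappa_k^2-400a)_+\le\sum_k(\xi_k-400a)_+.\tag{8}$$

With $T=1/(146a)$, define
$$q_k=147a+e\int_0^T\lambda_k^2e^{-2a/\lambda_k}dt.$$
Then $\int_0^\infty\lambda_k^2\,dt\le q_k$. Indeed, the times after $T$ contribute at most $146a$. The earlier times at which $\lambda_k\le2a$ contribute at most $4a^2T\le a$. At the remaining times, $e\cdot e^{-2a/\lambda_k}\ge1$.

Since $1/q_k\le N$, we can use Cauchy–Schwarz on $[0,1/q_k]$ and $\lambda_k\le1/t$ afterwards. This gives
$$\int_0^N\lambda_k\,dt\le1+\log(Nq_k),$$
that is, $\xi_k\le eq_k$. As $147e<400$, Lemma 4 bounds the expectation of the right-hand side of (8) by $2e^2\Delta(a)\le15\Delta(a)$. ∎

**Theorem 3.** *Let $Z\sim\mu$ be log-concave with covariance $\Sigma$. For every $H$ jointly distributed with $Z$ and every $a>0$,*
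$$\mathbb EW_2^2(P_{Z|H},\mu)\le2000\,a\,I(Z;H)+40\sum_k\sigma_k^2e^{-a/\sigma_k^2}.\tag{9}$$
*This is sharp for every covariance and at every level of information. More precisely, put $\Psi(r)=\inf_{a>0}(ar+\Delta(a))$. For all $r>0$,*
$$\frac{\Psi(r)}e\ \le\ \sup_{\mu,\;H:\,I(Z;H)\le r}\mathbb EW_2^2(P_{Z|H},\mu)\ \le\ 2000\,\Psi(r),$$
*where $\mu$ ranges over log-concave measures with covariance $\Sigma$.*

*Proof.* For any $Z'$ on the same probability space, the triangle inequality gives
$$\big(\mathbb EW_2^2(P_{Z|H},P_Z)\big)^{1/2}\le\big(\mathbb EW_2^2(P_{Z'|H},P_{Z'})\big)^{1/2}+2\big(\mathbb E|Z-Z'|^2\big)^{1/2}.\tag{10}$$

Suppose first that $\mu$ has compact support. Let $Z'$ be $Z$ plus independent Gaussian noise of covariance $N^{-1}\mathrm{Id}$, and take $F$ from Lemma 5. Then $G=F^{-1}(Z')$ is standard Gaussian, and $I(G;H)\le I(Z;H)$. Lemma 3 with $b=400a$ gives
$$\mathbb EW_2^2(P_{Z'|H},P_{Z'})\le\frac{\pi^2}4\big(800a\,I(Z;H)+15\Delta(a)\big).$$
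Letting $N\to\infty$ in (10) proves (9).

For general $\mu$, condition it on balls of growing radius. The resulting measures are log-concave and converge to $\mu$ in $W_2$, so their covariances converge to $\Sigma$. Generate $Z'$ from $Z$ through an optimal coupling with fresh randomness, so that $I(Z';H)\le I(Z;H)$. Passing to the limit in (10) proves (9), and hence the upper bound by $2000\Psi(r)$.

For the lower bound, take $\mu=\mu_\Sigma$ and $Z=(\sigma_kX_k)_k$. If $r<d$, choose $a$ such that the numbers $r_k=e^{-a/\sigma_k^2}$ sum to $r$. If $r\ge d$, take $r_k=1$, which corresponds to $a\to0$. In both cases
$$\sum_kr_k\le r,\qquad\Psi(r)\le\sum_k\sigma_k^2r_k\log(e/r_k).$$
Choose $t_k\ge1$ with $(1+t_k)e^{-t_k}=2r_k/e$. Then $e^{-t_k}\le r_k/e$, so $t_k\ge\log(e/r_k)$.

Let $H$ list the indicators of the events $\{X_k>t_k\}$. The $k$-th indicator has entropy at most $(1+t_k)e^{-t_k}\le r_k$, so $I(Z;H)\le r$. Conditioning on $X_k>t_k$ raises the mean of $X_k$ by $t_k$. Since $W_2$ dominates the distance between means,
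$$\mathbb EW_2^2(P_{Z|H},\mu)\ge\sum_k\sigma_k^2t_k^2e^{-t_k}\ge\frac1e\sum_k\sigma_k^2r_kt_k\ge\frac{\Psi(r)}e.\qquad∎$$

**Remark 4.** In the isotropic case, $\Psi(r)=r\log(ed/r)$ for $r\le d$. Every isotropic log-concave measure therefore satisfies
$$\mathbb EW_2^2(P_{Z|H},\mu)\le C\,I(Z;H)\log\frac{ed}{I(Z;H)}\qquad\text{when }I(Z;H)\le d.$$
Since $\Psi(r)/r\to\infty$ as $r\to0$, no bound on $\mathbb EW_2^2$ that is linear in the information holds for this class, even when $d=1$. By contrast, the $W_1$ inequality (4) holds with optimal worst-case constant $c\asymp\log(ed)$, by Theorems 1 and 2.

## VI. Conclusions

The mutual information bound for Lipschitz losses is equivalent to a transportation-cost inequality on average, which is much weaker than $T_1$. A second moment makes its constant finite, and for large samples the constant approaches the largest variance of a $1$-Lipschitz function. For log-concave data, the worst-case constant is $\Gamma_n(\Sigma)$ up to universal factors. Products of exponential laws attain this order, and they are also extremal, up to constants, for the averaged quadratic inequality. We have not tried to optimise the numerical constants.
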